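# The Optimal Convergence Rate for Streaming Subspace Estimation From Compressively Sampled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming methods such as GROUSE estimate a $d$-dimensional subspace of $\mathbb R^n$ from $m$ linear measurements of each data vector. We determine the best convergence rate available to any method with limited memory. The data and sampling matrices are Gaussian, there is no noise, and $d\le n^{1-\gamma}$ and $d<m\le(1-\gamma)n$ for a fixed $\gamma>0$. The target error satisfies $\log^C n\le\log(1/\varepsilon)\le n^{o(1)}$. For every memory budget between $Cnd\log(1/\varepsilon)$ and $n^{2-\gamma}d$ bits, the number of vectors needed to reach determinant similarity $1-\varepsilon$ with probability $1-o(1)$ is
$$(1+o(1))\,\frac{d\log(1/\varepsilon)}{\log\frac{n-d}{n-m}}.$$
The lower bound allows unlimited computation. When $m=o(n)$, GROUSE with the step size of Zhang and Balzano attains it after an initialization of negligible cost. A method with an additional $d\times d$ gain matrix attains it over the whole range of $m$. The memory exponent is sharp: with $n^{2+o(1)}d$ bits, a vanishing fraction of these vectors suffices.

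## 1 Introduction

A stream of high-dimensional vectors often lies in a low-dimensional subspace, and often only a few measurements of each vector can be taken. Streaming algorithms are used when the observations are too large to keep. They update an estimate of the subspace and then discard the observation. The basic question is how many more observations they need as a result.

Zhang and Balzano [1] studied GROUSE, an incremental gradient method on the Grassmannian, with a step size that needs no tuning. They bounded its expected progress in one step. They also proposed the heuristic that $\frac nm(d^2\log n+d\log\frac1\varepsilon)$ vectors suffice for error $\varepsilon$. Bounds of this kind leave open whether momentum, preconditioning, a buffer of old observations, or an entirely different method could converge much faster.

We answer this question for noiseless Gaussian data and Gaussian sampling, in the high-accuracy regime of Assumption 1 below. Let
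$$T_\star=\frac{d\log(1/\varepsilon)}{\log\frac{n-d}{n-m}}.$$

- Every algorithm with at most $n^{2-\gamma}d$ bits of memory needs $(1-o(1))T_\star$ vectors to succeed with probability $1-o(1)$, even from a warm start.
- If $m=o(n)$, then $T_\star\sim\frac{nd}{m-d}\log\frac1\varepsilon$, and GROUSE attains this from a warm start. Its local rate is therefore optimal among all such algorithms, including the constant, down to $m=d+1$.
- A preconditioned method with memory of the same order attains $T_\star$ also when $m$ is proportional to $n$.
- With $n^{2+o(1)}d$ bits, the factor $\log\frac1\varepsilon$ can be replaced by $\log n\,\log\log\frac1\varepsilon$. The memory threshold is thus $n^2d$, rather than the square $(nd)^2$ of the number of unknowns.

Section 2 describes the model and the algorithms, and Section 3 collects preliminaries. Section 4 gives the lower bound and Section 5 the matching upper bounds. The remaining proofs are in Appendix A.

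## 2 Problem Setting

Let $\bar U\in\mathbb R^{n\times d}$ have orthonormal columns. At time $t$ we receive $(A_t,x_t)$, where
$$x_t=A_tv_t,\qquad v_t=\bar Us_t,\qquad s_t\sim\mathcal N(0,I_d),$$
and $A_t\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1/n)$ entries. All $s_t$ and $A_t$ are independent.

**Definition 1 (Streaming algorithm).** An algorithm with $M$ bits of memory keeps a state $W_t\in\{0,1\}^M$. The state $W_t$ is an arbitrary Borel function of $(t,W_{t-1},A_t,x_t)$ and of a random seed independent of the data. After a fixed number $T$ of steps, the algorithm outputs a $d$-dimensional subspace determined by $W_T$ and the seed.

The current observation is available exactly, and work within a step is free. Past sampling matrices are available only through the state. Throughout we write
$$N=n-d,\qquad q=m-d,\qquad D=Nd,\qquad L=\log(1/\varepsilon).$$

### 2.1 Algorithms

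> **Algorithm 1: GROUSE [2], with the step size of [1].** Given an orthonormal basis $U$ and an observation $(A,x)$, set $w=(AU)^+x$, $p=Uw$, $r=A^T(x-Ap)$, and
> $$U\leftarrow U+\Big(\frac{p+r}{\|p+r\|}-\frac p{\|p\|}\Big)\frac{w^T}{\|w\|}.$$

The second algorithm works in coordinates where the starting subspace is spanned by the first $d$ basis vectors. Nearby subspaces have the form $\mathcal S(X)=\{(v',Xv'):v'\in\mathbb R^d\}$ with $X\in\mathbb R^{N\times d}$.

Multiply $(A,x)$ by $\sqrt n$ and write $A=[A_1\ A_2]$, where $A_1$ has $d$ columns. Let $Q=Q(A_1)\in\mathbb R^{m\times q}$ be an orthonormal basis of $\ker A_1^T$. Define
$$\Gamma=A_1^+A_2,\quad B=Q^TA_2,\quad z=A_1^+x,\quad a=\sqrt d\,\frac z{\|z\|},\quad y=\sqrt d\,\frac{Q^Tx}{\|z\|}.$$
We call $c=(A_1,\Gamma,z)$ the *context*. The triple $(c,B,y)$ determines $(A,x)$. If $v=(v',Xv')$, then $z=(I+\Gamma X)v'$ and $Q^Tx=BXv'$, so
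$$y=B\,g_c(X),\qquad g_c(X):=X(I+\Gamma X)^{-1}a.\tag{1}$$
Thus $d$ measurements are spent on the unknown coefficients, and $q$ equations in $X$ remain.

> **Algorithm 2: Preconditioned rank-one update.** Start from $\hat X=0$ and $P=I_d$. Given $(c,B,y)$, set $f=Pa/(a^TPa)$ and
> $$\hat X\leftarrow\hat X+B^+\big(y-Bg_c(\hat X)\big)f^T,\qquad P\leftarrow P-\tfrac qN\,Paf^T.$$
> At termination, output $\mathcal S(\hat X)$.

Both algorithms round their stored entries to multiples of $\varepsilon^{10}$ after each step, and GROUSE orthonormalizes its stored matrix before using it. They give up if an operation is undefined or an entry exceeds $n$ in absolute value. Each uses $O(ndL)$ bits under Assumption 1.

### 2.2 Related Work

Balzano and Wright [3] proved local linear convergence of GROUSE with missing data, and [1] extended the one-step analysis to compressive sampling. Later work relates GROUSE to Oja's method [4] and derives high-dimensional limits for it and for PETRELS [5]. Nayer and Vaswani [6] analyze a batch gradient method for the same measurements. All of these results concern particular algorithms.

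Memory lower bounds for learning were developed by Raz [7] for parities, and by Sharan, Sidford and Valiant [8] for linear regression. The closest results to ours are the recent OpenAI preprints [9, 10, 11]. They show that noiseless Gaussian regression in $\mathbb R^n$ with $o(n^2)$ bits needs $\Omega(n\log\frac1\varepsilon)$ equations. An explicit form of their bound is $2^{-16}n\log_2\frac1\varepsilon$ [11].

We take two ideas from [10]: drawing replicas from the posterior, and measuring information in the presence of extra measurements that the algorithm never sees. Successive orthogonalization of independent copies appears already in [8].

The regression bounds do not apply to (1). Its equations are nonlinear, and their linearizations are rank-one measurements that share the factor $a$ in groups of $q$. Our main additions are an entropy comparison that loses no constant, a way to transfer accuracy from observed contexts to fresh ones (Lemma 5), and a separate potential for high sampling density. The last of these uses the technique of removing correlations by conditioning [12, 13].

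The gain in Algorithm 2 is of recursive least squares type, as in PAST and PETRELS [14, 15]. Our initialization combines the two-sketch estimator of [16], the noisy power method [17], and batched gradient steps as in [6].

**Notation.** $H$, $h$ and $I$ denote entropy, differential entropy and mutual information, in nats. $R(U)$ is the range of $U$, and $\|\cdot\|$ is the Euclidean or operator norm. Constants $C$ may depend on $\gamma$ and change from line to line, and $n$ is large. We write $g_t$ for $g_{c_t}$.

## 3 Preliminaries

**Definition 2 (Determinant similarity [1]; warm start).** If $\phi_1\le\dots\le\phi_d$ are the principal angles between an estimate and $R(\bar U)$, then $\zeta=\prod_k\cos^2\phi_k$. A *warm start* is a subspace with $\sum_k\tan^2\phi_k\le\rho^2$, where $\rho=n^{-100}$.

In the coordinates of Section 2.1, a warm start means $R(\bar U)=\mathcal S(X)$ with $\|X\|_F\le\rho$. We have not optimized the exponent.

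**Assumption 1.** The constant $\gamma\in(0,1)$ is fixed and $n\to\infty$, with
$$1\le d\le n^{1-\gamma},\qquad d<m\le(1-\gamma)n,\qquad L/\log n\to\infty,\qquad L=n^{o(1)}.$$

This assumption is in force from now on. It gives $T_\star=\Theta(ndL/q)=o(n^3)$.

The quantity $(\sum_k\sin^2\phi_k)^{1/2}$ is a metric on subspaces, and $1-\zeta\le\sum_k\sin^2\phi_k\le\log(1/\zeta)$. Between $\mathcal S(X)$ and $\mathcal S(X')$,
$$\sum_k\sin^2\phi_k=\big\|(I+X'X'^T)^{-1/2}(X-X')(I+X^TX)^{-1/2}\big\|_F^2.\tag{2}$$

**Lemma 1 (Reduced model).** Let $\|X\|_F\le\rho$. Up to total variation $o(1)$, uniformly in $X$, the first $n^3$ observations have the following law.

- The contexts are i.i.d., and their law does not depend on $X$.
- The vector $a$ is uniform on the sphere of radius $\sqrt d$, and $\|\Gamma\|\le n^6$.
- The $B_t$ are independent standard Gaussian $q\times N$ matrices, independent of the contexts, and $y_t=B_tg_t(X)$.

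In this model, whenever $\|X\|_F,\|X'\|_F\le n^{-90}$,
$$\|g_c(X)-g_c(X')-(X-X')a\|\le\lambda\|X-X'\|_F,\qquad\lambda:=n^{-80}.\tag{3}$$

We use two further facts. If $\Sigma\succeq0$ has trace one, convexity gives $\mathbb E(a^T\Sigma a)^{-1/4}\le\mathbb E|e_1^Ta|^{-1/2}\le C$. Hence
$$\mathbb P(a^T\Sigma a\le u)\le Cu^{1/4}.\tag{4}$$
Next, let $S_1,\dots,S_b$ be i.i.d. matrices with both dimensions at most $n$, and let $\mathsf v=\max(\|\mathbb ES_1S_1^T\|,\|\mathbb ES_1^TS_1\|)$. By [18],
$$\mathbb E\Big\|\frac1b\sum_tS_t-\mathbb ES_1\Big\|\le C\sqrt{\frac{\mathsf v\log n}b}+\frac{C\log n}b\Big(\mathbb E\max_t\|S_t\|^2\Big)^{1/2}.\tag{5}$$

## 4 The Lower Bound

**Theorem 1.** Under Assumption 1, let an algorithm have $M\le n^{2-\gamma}d$ bits of memory and know a subspace $\mathcal S_0$. Suppose it attains $\zeta\ge1-\varepsilon$ with probability at least $p_0$ whenever $\mathcal S_0$ is a warm start. Then
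$$T\ge(p_0-o(1))\,T_\star.$$

Draw $X$ uniformly from the Frobenius ball of radius $\rho$, and fix a seed with average success probability at least $p_0$. By (2), a fixed output succeeds on a set of $X$ of diameter at most $6\sqrt\varepsilon$. Such a set has prior mass at most $(6\sqrt\varepsilon/\rho)^D$, so Fano's inequality gives
$$I(X;W_T)\ge(p_0-o(1))\,DL/2.$$
This remains true after any modification that changes the success probability by $o(1)$. We may assume $T\le T_\star$. It then suffices to prove, after such modifications, that
$$I(X;W_T)\le\frac{TN}2\log\frac{n-d}{n-m}+o(DL).\tag{6}$$

We work in the reduced model and cut the stream into blocks of $b$ observations. The last block is padded with observations that the algorithm ignores.

**Rounding the measurements.** Let $[y]$ be the dyadic cube of side $\kappa$ containing $y$. As $\kappa\to0$, the $\sigma$-fields generated by $(c,B,[y])$ increase to the one generated by $(c,B,y)$. So for each time and state, the transition agrees with a function of $(c,B,[y])$ outside an event of vanishing probability. There are finitely many times and states. We may therefore assume that the algorithm sees only $(c,B,[y])$, with $\kappa$ as small as we wish.

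Given the parameter $\tau=\tau(n)$ chosen below, we take $\kappa\le\rho$ so small that
$$\log(1+n\kappa/\delta)\le\tau+\tau\log(1/\delta)\qquad\text{for all }\delta\in[\kappa/3,1].\tag{7}$$
This is possible because the left side is at most $\tau$ when $\delta\ge n\kappa/\tau$, and is always at most $\log(1+3n)$.

**Replicas.** Consider one block, and now let $c$, $B$ and $Y=([y_t])_{t\le b}$ denote its data. Let $W$ and $W'$ be the states before and after it. Let $V$ be any variable that includes $W$ and for which $(X,V)$ is independent of $(c,B)$.

Draw $X_0,\dots,X_R$ independently from the law of $X$ given $(V,c,B,Y)$. Each $X_i$ has the same joint law with $(V,c,B,Y,W')$ as $X$ does. For $1\le i\le R$, put
$$\mathcal F_i=(V,c,X_0,\dots,X_{i-1}),\qquad\mathcal V_{t,i}=\operatorname{span}\{g_t(X_0),\dots,g_t(X_{i-1})\},$$
$$\delta_{t,i}=\max\Big\{\operatorname{dist}(g_t(X_i),\mathcal V_{t,i}),\ \frac\kappa{\sqrt{2\pi}}\Big\}\le2\sqrt d\,\rho,$$
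$$J_i=I(X_i;X_0,\dots,X_{i-1}\mid V,c),\qquad\Lambda_i=q\sum_{t\le b}\mathbb E\log\frac1{\delta_{t,i}}.$$
A bar denotes the average over $i$. Finally, let $\mathcal H(V)=H(Y\mid V,c,B)+bq\log\kappa$.

**Lemma 2 (Replica inequality).** We have $\mathcal H(V)\le0$, and
$$\bar J\le\mathcal H(V)+\bar\Lambda-\frac{bq}2\log2\pi,\qquad\frac1R\sum_iI(X_i;W'\mid\mathcal F_i)\le\frac MR.$$

The second inequality says that the replicas reveal almost everything the new state knows. The first bounds what they reveal in terms of the distances $\delta_{t,i}$. When these distances are small, the replicas also predict fresh measurements well. We will show that the two effects cancel.

### 4.1 Low Sampling Density

Suppose $q\le n^{1-\gamma/10}$. Take $V=W$ and
$$\tau=n^{-\gamma/100},\qquad b=\lceil\tau D/q\rceil,\qquad R=\lceil\tau^4N\rceil,\qquad k=\lceil d/2\rceil.$$
Then $d\tau^{-9}/2\le b\le n^2$, $\ \tau D\le bq\le2\tau D$, and $M/R=o(bq)$.

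**Lemma 3 (Good blocks).** With probability $1-O(n^{-10})$, the contexts of a block satisfy the following.

1. Any $k$ of the vectors $a_t$ form a matrix with least singular value at least $n^{-20}$.
2. For every $\Sigma\succeq0$ of trace one, $\big|\frac1b\sum_t\log(a_t^T\Sigma a_t+\tau)-\mathbb E\log(a^T\Sigma a+\tau)\big|\le\tau$.
3. For every such $\Sigma$, at most $C\tau^{1/8}b$ indices satisfy $a_t^T\Sigma a_t\le\sqrt\tau$.

From now on every block, including auxiliary ones, is conditioned on these properties. This changes the law of the stream by $o(1)$, and we do it before rounding the measurements.

Let $\Psi_i$ be the sum of the $k$ largest of the positive numbers $\log(1/\delta_{t,i})$, $t\le b$. Any $l\ge k$ of these numbers sum to at most $l\Psi_i/k$.

**Lemma 4 (Small distances cost information).** $\ \mathbb E\Psi_i\le\frac CN\big(I(X;W)+J_i+DL\big)$.

**Lemma 5 (Transfer to fresh contexts).** Let $(c',B')$ be an independent block, and let $Y_i'$ be its rounded measurements of $X_i$. Then
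$$H(Y_i'\mid\mathcal F_i,c',B')+bq\log\kappa\le\frac{bq}2\log2\pi e-\Lambda_i+C\tau^{1/8}bq\Big(1+\frac{\mathbb E\Psi_i}d\Big).$$

The distances in $\Lambda_i$ belong to the old contexts, on which the replicas depend. The entropy on the left concerns new contexts. The proof connects them by describing an approximation of $X_i$ with a short sequence of rank-one corrections.

*Proof of (6) for low density.* Define the potential $\Phi(W)=I(X;W)+\mathcal H(W)$. Lemma 4 gives
$$\bar\Lambda\le\frac{bq}k\,\mathbb E\bar\Psi\le C\tau\big(I(X;W)+\bar J+DL\big).$$
Insert this in Lemma 2, and use $\bar J\ge0$ and $\mathcal H(W)\le0$. Both $\bar J$ and $-\mathcal H(W)$ are then at most $C\tau(I(X;W)+DL)$. In particular, every state satisfies
$$\Phi(W)\ge(1-C\tau)I(X;W)-C\tau DL.\tag{8}$$

Suppose $I(X;W)\le DL$. Then $\mathbb E\bar\Psi\le CdL$, so the average error term in Lemma 5 is $O(\tau^{1/8}L\,bq)=o(bq)$. For each $i$, adding $\mathcal F_i$ and using the chain rule gives
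$$\begin{aligned}\Phi(W')&=I(X_i;W',c',B',Y_i')+bq\log\kappa\\&\le I(X_i;\mathcal F_i)+I(X_i;W'\mid\mathcal F_i)+H(Y_i'\mid\mathcal F_i,c',B')+bq\log\kappa.\end{aligned}$$
Here $I(X_i;\mathcal F_i)=I(X;W)+J_i$. Average over $i$ and apply Lemmas 2 and 5. The terms $\bar\Lambda$ cancel, leaving
$$\Phi(W')\le\Phi(W)+\frac{bq}2+o(bq).$$

Initially $\Phi\le0$, and $Tq\le T_\star q\le DL$. So (8) maintains the hypothesis $I(X;W)\le DL$ from block to block, and gives $I(X;W_T)\le Tq/2+o(DL)$. Since $q\le N\log\frac N{N-q}$, this proves (6). ∎

### 4.2 High Sampling Density

Suppose $q>n^{1-\gamma/10}$, so that $d=o(m)$. We help the algorithm by revealing the first $d$ coordinates $v'$ of each vector. It then observes $(A_1,v',A_2,A_2Xv')$. The law $\mathcal N(0,(I+X^TX)^{-1})$ of $v'$ is within $O(\rho^2)$ of $\mathcal N(0,I)$ in total variation.

We may therefore use the reduced model with $g_c(X)=Xa$ and with $m$ rows in $B$. *In this subsection and its proofs, $q$ denotes $m$.* This changes $\log\frac N{N-q}$ by a factor $1+o(1)$, and $N-q\ge\gamma N/2$ still holds.

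Take
$$\tau=n^{-\gamma/5},\qquad b=\max\{1,\lfloor\tau^2d\rfloor\},\qquad R=\lceil\tau q\rceil.$$
Then $M/R=o(bq)$ and $\tau NL=o(q)$. Let $K=\lfloor1/\tau\rfloor$ if $b>1$, and $K=1$ otherwise.

Let $G$ be a standard Gaussian $q\times N$ matrix. For $0\le j<K$, let the columns of $E_j\in\mathbb R^{d\times jb}$ be independent copies of $a$. These matrices are independent of each other, of $X$ and of the stream. Define
$$\Phi_j(W)=I(X;W\mid G,GX,E_j,XE_j),\qquad V_j=(W,E_j,XE_j).$$

**Lemma 6.** $\ \Phi_j(W)\ge(1-\tau)\frac{N-q}N\,I(X;W)-C\log n$.

Revealing $XE_j$ makes the vectors of a block nearly independent. To state this, let
$$\Delta_j=\sum_{t\le b}h(Xa_t\mid V_j,c)-h(Xa_1,\dots,Xa_b\mid V_j,c).$$

**Lemma 7.** If $I(X;W)\le DL$, then $\frac1K\sum_j\Delta_j=o(bq)$, and $h(Xa_1,\dots,Xa_b\mid V_j,c)\ge-CbNL$ for every $j$.

Now form the replicas with $V=V_j$, independently of $G$. Put $Y'=([GXa_t])_{t\le b}$ and $Y_i'=([GX_ia_t])_{t\le b}$.

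**Lemma 8.** If $I(X;W)\le DL$, then uniformly in $j$,
$$\frac1R\sum_iH(Y_i'\mid\mathcal F_i,G)+bq\log\kappa\le\frac{bq}2\log2\pi-\bar\Lambda+\frac{b(N-q)}2\log\frac N{N-q}+o(bq).$$

*Proof of (6) for high density.* Suppose $I(X;W)\le DL$. The contexts are independent of $(X,V_j,G)$, and $(c,GX)$ determines $Y'$. Hence
$$\Phi_j(W')-\Phi_j(W)\le I(X;W'\mid V_j,c,G,GX)\le I(X;W'\mid V_j,c,G,Y').$$
Replace $X$ by $X_i$ and adjoin the earlier replicas to $W'$. By the chain rule, the last quantity is at most
$$J_i-H(Y'\mid V_j,c,G)+H(Y_i'\mid\mathcal F_i,G)+I(X_i;W'\mid\mathcal F_i).\tag{9}$$

The quantity $\Delta_j$ is the relative entropy between a joint law and the product of its marginals. It cannot increase when each $Xa_t$ is replaced by $[GXa_t]$. Since $G$ has the law of each $B_t$,
$$H(Y\mid V_j,c,B)\le\sum_tH([GXa_t]\mid V_j,c,G)\le H(Y'\mid V_j,c,G)+\Delta_j.$$
Average (9) over $i$ and $j$, and apply this inequality with Lemmas 2, 7 and 8. We find that $\frac1K\sum_j\Phi_j$ grows in one block by at most
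$$\frac{b(N-q)}2\log\frac N{N-q}+o(bq).$$
It starts at zero. By Lemma 6, the state after $t$ observations, at the end of a block, has information at most $\frac{tN}2\log\frac N{N-q}+o(DL)$. Since $t\le T_\star+b$ and $b=o(T_\star)$, this maintains the hypothesis $I(X;W)\le DL$. It also proves (6), and with it Theorem 1. ∎

## 5 Matching Upper Bounds

**Theorem 2 (The rate is attained).** Under Assumption 1 and from a warm start, each of the following reaches $\zeta\ge1-\varepsilon$ with probability $1-o(1)$, using $O(ndL)$ bits.

1. Algorithm 2, after $\lceil T_\star\rceil$ vectors.
2. GROUSE, after $(1+o(1))T_\star$ vectors, provided $m=o(n)$.

**Theorem 3 (Initialization).** Under Assumption 1, a warm start can be found with probability $1-o(1)$ from $O(\frac{nd}q\log^{C_0}n)$ vectors, using $O(nd\log n)$ bits. Here $C_0\ge2$ is an absolute constant.

**Theorem 4 (The memory exponent is sharp).** Under Assumption 1 and from a warm start, an algorithm with $O(n^2dL\log n)$ bits reaches $\zeta\ge1-\varepsilon$ with probability $1-o(1)$ from $O(\frac{nd}q\log n\log L)$ vectors.

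Since $T_\star=\Theta(ndL/q)$, Theorems 1–4 settle the problem without a warm start.

**Corollary 5.** Suppose Assumption 1 holds and $L\ge\log^{C_0+1}n$. Consider the task of reaching $\zeta\ge1-\varepsilon$ with probability $1-o(1)$ for every subspace. If $CndL\le M\le n^{2-\gamma}d$, then $(1+o(1))T_\star$ vectors are sufficient and $(1-o(1))T_\star$ are necessary. With $n^{2+o(1)}d$ bits, $o(T_\star)$ vectors are sufficient.

## 6 Conclusion

For noiseless Gaussian sampling at high accuracy, we have found the optimal linear rate of streaming subspace estimation. Raising the memory from the size of the estimate to $n^{2-\gamma}d$ bits does not improve the leading constant. When $m=o(n)$, the step size of Zhang and Balzano already achieves that constant.

The lower bound relies on the cost of remembering the sampling matrices. It does not cover missing data, or matrices that can be regenerated from a short seed. We have also not determined the leading constant when $\varepsilon$ is only polynomially small, or the tradeoff at memory $n^{2+o(1)}d$.

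## A Supplementary Material

### A.1 Preliminaries

*Proof of Lemma 1.* Given $A_1$, the matrices $\Gamma$ and $B$ are independent because $A_1^+Q=0$, and $B$ is standard Gaussian. A standard Gaussian $d\times d$ matrix has least singular value below $u$ with probability at most $Cu\sqrt d$ [19]. Applied to a square submatrix of $A_1$, this gives $\|A_1^+\|\le n^5$, and hence $\|\Gamma\|\le n^6$, with probability $1-O(n^{-4})$.

Given such an $A$, the vector $z$ is centered Gaussian with covariance $(I+\Gamma X)(I+X^TX)^{-1}(I+\Gamma X)^T$. This is within $O(n^6\rho)$ of $I$ in Frobenius norm. Conditioning on $\|\Gamma\|\le n^6$ and replacing $z$ by an independent standard Gaussian therefore costs $O(n^{-4})$ in total variation per observation. In both models $y$ is given by (1).

Finally, (3) follows from the identity
$$g_c(X)-g_c(X')=(I+X'\Gamma)^{-1}(X-X')(I+\Gamma X)^{-1}a.\tag{10}$$
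∎

We use two elementary entropy facts. First, let $y\in\mathbb R^l$, and let $\tilde y$ be uniform on the cube $[y]$. Then $\|\tilde y-y\|_\infty\le\kappa$ and
$$H([y]\mid\cdot)+l\log\kappa=h(\tilde y\mid\cdot).\tag{11}$$
Second, let $\theta$ lie in the unit ball of $\mathbb R^N$, and let $\mathcal V$ be a subspace of dimension at most $R$ determined by $\mathcal F$. Then
$$(N-R-1)\,\mathbb E\log\frac1{\operatorname{dist}(\theta,\mathcal V)}\le C-h(\theta\mid\mathcal F).\tag{12}$$
To see this, enlarge $\mathcal V$ to dimension $R$. The integral of $\operatorname{dist}(\cdot,\mathcal V)^{-(N-R-1)}$ over the unit ball is at most the volume of the unit ball of $\mathbb R^R$ times the area of the unit sphere of $\mathbb R^{N-R}$. This product is bounded by an absolute constant. Now bound the entropy by the cross-entropy with the normalized integrand.

*Proof of Lemma 2.* Each coordinate of $\tilde y_t$ has second moment at most $(2\sqrt d\rho+\kappa)^2\le1/(2\pi e)$. So (11) gives $\mathcal H(V)\le0$. By the chain rule, $\sum_iI(X_i;W'\mid\mathcal F_i)\le H(W')\le M$.

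For the remaining inequality, condition on $(V,c)$ and let $\mu$ be the law of $X$. Write $Y_B(X)$ for the rounded measurements of $X$. With respect to $\mathbb P_B\otimes\mu^{\otimes(R+1)}$, the law of $(B,X_0,\dots,X_R)$ has density
$$\frac{\mathbf 1\{Y_B(X_0)=\dots=Y_B(X_R)\}}{\mu\{X:Y_B(X)=Y_B(X_0)\}^R}.$$
Its relative entropy is therefore $R\,H(Y\mid B)$. By the chain rule, this equals $\sum_iJ_i$ plus the expected relative entropy of the law of $B$ given the replicas with respect to $\mathbb P_B$.

That conditional law is supported on the event $\mathcal E$ that all $Y_B(X_i)$ agree. Its relative entropy is thus at least $\log(1/\mathbb P_B(\mathcal E))$. Under $\mathbb P_B$, and given the images of the earlier replicas, $B_tg_t(X_i)$ is Gaussian with covariance $\operatorname{dist}(g_t(X_i),\mathcal V_{t,i})^2I_q$. Hence
$$\mathbb P_B(\mathcal E)\le\prod_{i,t}\Big(\frac\kappa{\sqrt{2\pi}\,\delta_{t,i}}\Big)^q.$$
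Average over $(V,c)$ and divide by $R$. ∎

### A.2 Proofs for Low Sampling Density

*Proof of Lemma 3.* The span of $k-1$ contexts has codimension at least $k$. An independent $a$ lies within $n^{-19}$ of it with probability at most $(Cn^{-19})^k$. The least singular value of $k$ vectors is at least $k^{-1/2}$ times the least distance from one of them to the span of the others. A union bound over at most $b^k\le n^{2k}$ choices proves property 1.

Let $F(u)$ be $\log(u+\tau)$ or $(2-u/\sqrt\tau)_+$. Both are $1/\tau$-Lipschitz and have oscillation $O(\log n)$ on $[0,d]$. By symmetrization, the contraction principle [20] and (5),
$$\mathbb E\sup_\Sigma\Big|\frac1b\sum_tF(a_t^T\Sigma a_t)-\mathbb EF(a^T\Sigma a)\Big|\le\frac C\tau\,\mathbb E\Big\|\frac1b\sum_t\pm a_ta_t^T\Big\|\le\frac C\tau\sqrt{\frac{d\log n}b}\le\frac\tau2,$$
where the signs are independent and uniform. By McDiarmid's inequality, the supremum exceeds $\tau$ with probability at most $\exp(-b\tau^2/(C\log^2n))$. The first choice of $F$ gives property 2. The second, together with (4), gives property 3. ∎

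*Proof of Lemma 4.* Let $\mathcal I=\{t_1,\dots,t_k\}$ be the indices that make up $\Psi_i$. Since $h(X)\ge-CD\log n$ and $H(\mathcal I)\le k\log b$,
$$h(X_i\mid\mathcal F_i,\mathcal I)\ge-I(X;W)-J_i-CDL.$$
Let $O$ be an orthonormal basis of the complement of $\operatorname{span}\{a_t:t\in\mathcal I\}$. Consider the smooth map $X\mapsto((g_t(X))_{t\in\mathcal I},XO)\in\mathbb R^D$. By property 1 and (3), it multiplies distances by at least $n^{-21}$. It therefore lowers differential entropy by at most $21D\log n$.

The component $X_iO$, if present, lies in a set of volume at most one and has nonpositive entropy. By subadditivity,
$$\sum_{l\le k}h(g_{t_l}(X_i)\mid\mathcal F_i,\mathcal I)\ge-I(X;W)-J_i-CDL.$$
Apply (12) to each term. ∎

*Proof of Lemma 5.* Drop the index $i$. Let $\delta_*$ be the $k$-th smallest $\delta_t$, so that $\log(1/\delta_*)\le\Psi/k$.

**Step 1: a short description of $X$.** Put $\nu_j=\rho(1-\frac{\tau^2}{16d})^{j/2}$. We define finite sets $\mathcal X_j$ that depend only on $\mathcal F$. Let $\mathcal X_0=\{0\}$. The set $\mathcal X_{j+1}$ consists of $\mathcal X_j$ and all points
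$$\hat X+\frac{\tau\nu_j}{4d}\,e\,a_t^T.$$
Here $\hat X\in\mathcal X_j$ has $\|\hat X\|_F\le2\rho$, the index $t$ is at most $b$, and $e$ ranges over a $\frac12$-net of the unit sphere of $\mathcal V_t+\operatorname{span}\{g_t(\hat X)\}$. Thus $|\mathcal X_j|\le(1+b\,5^{R+1})^j\le\exp(CRj)$.

Let $j$ be the first index at which one of the following holds:

- (i) $\nu_j\le\delta_*/\sqrt d$;
- (ii) no point of $\mathcal X_{j+1}$ is within $\nu_{j+1}$ of $X$ in Frobenius norm.

Put $\nu=\nu_j$. By minimality there is $\hat X\in\mathcal X_j$ such that $Z=X-\hat X$ has $\|Z\|_F\le\nu$. Also $\nu\ge\delta_*/(2\sqrt d)$, which gives $j\le64\Psi/\tau^2$. Define
$$\Sigma=\frac{Z^TZ}{\nu^2}+\Big(1-\frac{\|Z\|_F^2}{\nu^2}\Big)\frac{I_d}d,\qquad u_t=a_t^T\Sigma a_t.$$
Then $\Sigma\succeq0$ has trace one. Let $\hat\Sigma$ be its nearest point in a fixed $(\tau^2/d)$-net of such matrices. The description $\mathcal A=(j,\hat X,\hat\Sigma)$ satisfies
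$$H(\mathcal A\mid\mathcal F)\le CR(1+\mathbb Ej)+Cd^2\log n\le C\tau bq\,(1+\mathbb E\Psi/d).\tag{13}$$

**Step 2: accuracy on the old contexts.** We claim that
$$\nu^2u_t\le\delta_t^2+3\tau^2\nu^2\qquad\text{whenever }\delta_t\ge\delta_*.\tag{14}$$
In case (i) this follows from $u_t\le d$.

In case (ii), let $\varrho=g_t(X)-g_t(\hat X)$. Suppose its projection on $\mathcal V_t+\operatorname{span}\{g_t(\hat X)\}$ had norm at least $\tau\nu$. Some net vector would then satisfy $e^T\varrho\ge\tau\nu/2$, and so $e^TZa_t\ge\tau\nu/4$ by (3). This would give
$$\Big\|Z-\frac{\tau\nu}{4d}ea_t^T\Big\|_F^2\le\nu^2-\frac{\tau^2\nu^2}{8d}+\frac{\tau^2\nu^2}{16d}=\nu_{j+1}^2,$$
contrary to (ii). The distance from $\varrho$ to that subspace is at most $\delta_t$, so $\|\varrho\|^2\le\delta_t^2+\tau^2\nu^2$.

By (3), $\big|\|Za_t\|^2-\|\varrho\|^2\big|\le\tau^2\nu^2$. Case (ii) also gives $\|Z\|_F>\nu_{j+1}$, so $1-\|Z\|_F^2/\nu^2\le\tau^2$. Together these prove (14).

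If $\delta_t\ge\delta_*$ and $u_t\ge\sqrt\tau$, then (14) gives $\nu^2(u_t+\tau)\le(1+C\sqrt\tau)\delta_t^2$. By property 3, at most $k+C\tau^{1/8}b\le C\tau^{1/8}b$ indices remain. For these we use $\nu^2(u_t+\tau)\le1$, and their values of $\log(1/\delta_t)$ sum to at most $C\tau^{1/8}b\Psi/d$. Therefore
$$\sum_t\log\big(\nu\sqrt{u_t+\tau}\big)\le\sum_t\log\delta_t+C\tau^{1/8}b\,(1+\Psi/d).\tag{15}$$

**Step 3: prediction on the new contexts.** Put $u_t'=a_t'^T\Sigma a_t'$ and $\sigma_t^2=\nu^2(a_t'^T\hat\Sigma a_t'+2\tau^2)$. The number $\sigma_t$ is determined by $(\mathcal A,c')$, and (3) gives
$$\|g_t'(X)-g_t'(\hat X)\|^2\le\sigma_t^2\le\nu^2(u_t'+\tau).$$
The matrices $B'$ are independent of $(X,\mathcal F,\mathcal A,c')$. So given $(\mathcal F,\mathcal A,c')$, each coordinate of $\tilde y_t'-B_t'g_t'(\hat X)$ has second moment at most $(\sigma_t+\kappa)^2$. By (11) and the Gaussian maximum entropy bound,
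$$H(Y'\mid\mathcal F,\mathcal A,c',B')+bq\log\kappa\le\frac{bq}2\log2\pi e+q\sum_t\mathbb E\log(\sigma_t+\kappa).$$

Since $\nu\ge\delta_*/(2\sqrt d)$, we have $\sigma_t+\kappa\le\nu\sqrt{u_t'+\tau}\,(1+n\kappa/\delta_*)$. By (7), the logarithm of the last factor is at most $\tau(1+\Psi/k)$. Property 2, applied to both blocks, gives
$$\sum_t\log(u_t'+\tau)\le\sum_t\log(u_t+\tau)+2\tau b.$$
Now apply (15) and add (13). ∎

### A.3 Proofs for High Sampling Density

*Proof of Lemma 6.* Let $O_1$ and $O_2$ be independent Haar orthogonal matrices, and let $\tilde X=O_1XO_2$. The conditioning in $\Phi_j$ is equivalent to revealing $O=(O_1,O_2)$ together with the first $q$ rows and first $jb$ columns of $\tilde X$. The set $\Omega$ of hidden entries has relative size
$$\beta=\frac{N-q}N\Big(1-\frac{jb}d\Big)\ge(1-\tau)\frac{N-q}N.$$

Fix an order on all the entries. Since conditioning lowers entropy,
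$$h(\tilde X_\Omega\mid\tilde X_{\Omega^c},O,W)\le\sum_{\omega\in\Omega}h(\tilde X_\omega\mid\tilde X_{<\omega},O,W).$$
By Haar invariance, the left side is the same for every choice of the hidden rows and columns. Averaging over these choices, as in Han's inequality, bounds it by $\beta\,h(X\mid W)$.

Each entry of $\tilde X$ has second moment at most $\rho^2/D$, while $h(X)=\frac D2\log(2\pi e\rho^2/D)-O(\log n)$. Hence $h(\tilde X_{\Omega^c}\mid O)\le(1-\beta)h(X)+C\log n$, and so
$$h(\tilde X_\Omega\mid\tilde X_{\Omega^c},O)\ge\beta\,h(X)-C\log n.$$
Subtracting the two bounds proves the lemma. ∎

*Proof of Lemma 7.* For independent copies $a_1,\dots,a_d$ of $a$ and $0\le l<d$, put
$$\eta_l=h(Xa_{l+1}\mid W,a_1,\dots,a_{l+1},Xa_1,\dots,Xa_l).$$
These numbers are nonpositive, and they are nonincreasing by exchangeability. By Gram–Schmidt and (4), $\mathbb E\log|\det[a_1,\dots,a_d]|\ge-Cd$. Hence
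$$\sum_{l<d}\eta_l=h(X\mid W)+N\,\mathbb E\log|\det[a_1,\dots,a_d]|\ge-CDL.$$
It follows that $\eta_l\ge-CNL$ for $l\le d/2$. The joint entropy in the lemma is $\eta_{jb}+\dots+\eta_{jb+b-1}$, which proves the second claim.

If $b=1$, then $\Delta_0=0$. Otherwise $Kb\le d/2$ and $\Delta_j\le b(\eta_{jb}-\eta_{(j+1)b})$. The sum telescopes, so $\frac1K\sum_j\Delta_j\le C\tau bNL=o(bq)$. ∎

*Proof of Lemma 8.* By Lemma 7, $\sum_th(X_ia_t\mid\mathcal F_i)\ge-CbNL-J_i$. So (12) and Lemma 2 give
$$\frac{N-R-1}q\,\bar\Lambda\le CbNL+\bar J\le CbNL+\bar\Lambda.$$
Since $N-R-1-q\ge\gamma N/3$, we obtain
$$\bar\Lambda\le CbqL.\tag{16}$$

Fix $i$ and $t$, and write $\theta=X_ia_t$ and $\delta=\delta_{t,i}$. Round $\delta$ up to an integer power $\nu$ of $1+\tau$. Approximate the projection of $\theta$ on $\mathcal V_{t,i}$ by a point $\hat\theta$ in a $\tau\nu$-net of the unit ball of that subspace. Then
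$$\|\theta-\hat\theta\|\le(1+\tau)\nu,\qquad H(\nu,\hat\theta\mid\mathcal F_i)\le CR\big(\log n+\mathbb E\log(1/\delta)\big).$$

Let $\tilde y$ be uniform on $[G\theta]$, and put $\sigma=(1+\tau)\nu+n\kappa$. The matrix $G$ is independent of $(\theta,\hat\theta,\nu,\mathcal F_i)$. Also $\mathbb EG^+G=\frac qNI$ and $\mathbb E\|G^+\|_F^2=\frac q{N-q-1}\le n$. The triangle inequality in $L^2$ gives
$$\mathbb E\big[\|G^+(\tilde y-G\hat\theta)\|^2\mid\theta,\hat\theta,\nu\big]\le\frac qN\sigma^2.$$
Use (11), and bound the entropy by the cross-entropy with $\mathcal N(G\hat\theta,\sigma^2GG^T/N)$:
$$H([G\theta]\mid\mathcal F_i,G,\nu,\hat\theta)+q\log\kappa\le\frac q2\log2\pi e+q\,\mathbb E\log\sigma+\frac12\mathbb E\log\det\frac{GG^T}N.$$

By (7), $\log\sigma\le\log\delta+3\tau+\tau\log(1/\delta)$. The determinant of $GG^T$ is a product of variables $\chi^2_{N-l}$ for $0\le l<q$. Jensen's inequality and comparison with an integral give
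$$\mathbb E\log\det\frac{GG^T}N\le\sum_{l<q}\log\Big(1-\frac lN\Big)\le(N-q)\log\frac N{N-q}-q+C.$$
Add the entropy of $(\nu,\hat\theta)$, sum over $t$, and average over $i$. By (16), the errors total $O(\tau bqL+b)=o(bq)$. ∎

### A.4 Proofs of the Upper Bounds

Recall that $\varepsilon$ is smaller than every fixed power of $1/n$.

*Proof of Theorem 2, part 1.* Work in the reduced model, with $\alpha=q/N\le1-\gamma$ and $T=\lceil T_\star\rceil$.

**The gain matrix.** The sequence $P_t$ depends only on the contexts. While $P_t\succ0$, (4) shows that
$$a_t^TP_ta_t\ge n^{-16}\|P_t\|\tag{17}$$
fails with probability $O(n^{-4})$ per step. Before rounding, the updated matrix $P'$ satisfies
$$(1-\alpha)P\preceq P'\preceq P,\qquad\det P'=(1-\alpha)\det P,\qquad P'^{-1}=P^{-1}+\frac\alpha{1-\alpha}\frac{aa^T}{a^TPa}.$$
Under (17), the condition number grows by at most $n^{18}$ in a step, and $\|f\|\le n^{17}$. As long as the eigenvalues exceed $\varepsilon^2$, rounding changes $P'$ by a factor $1\pm n^{-4}$ in the semidefinite order.

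By induction, for $t\le T$ the condition number of $P_t$ is at most $n^{22}$, and its eigenvalues are within a factor $n^{23}$ of $(1-\alpha)^{t/d}\ge\gamma\varepsilon$. In particular they do exceed $\varepsilon^2$. We condition on contexts for which (17) always holds, an event of probability $1-o(1)$.

**The error.** Put $Z=X-\hat X$. While $\|Z\|_F\le n^{-91}$, (3) shows that the next error is $Z^\circ+E$, where
$$Z^\circ=Z-B^+BZaf^T,\qquad\|E\|_F\le n^{17}\lambda\|Z\|_F+n\varepsilon^{10}.$$
The matrix $B^+B$ is an orthogonal projection with mean $\alpha I$. Hence $\mathbb E_B[Z^{\circ T}Z^\circ]=\mathcal T(Z^TZ)$, where
$$\mathcal T(S)=(1-\alpha)S+\alpha(I-fa^T)S(I-af^T).$$
This linear map preserves the semidefinite order, and $\mathcal T(P)=P'$.

Let $S_t$ be the expectation of $Z_t^TZ_t$ restricted to the event that $\|Z_j\|_F\le n^{-91}$ for all $j<t$. We have $\operatorname{tr}P_t\le n^{24}\lambda_{\min}(P_{t+1})$ and
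$$(Z^\circ+E)^T(Z^\circ+E)\preceq(1+n^{-4})Z^{\circ T}Z^\circ+2n^4\|E\|_F^2I.$$
Induction gives $S_t\preceq(1+Cn^{-4})^t\rho^2P_t\preceq2\rho^2P_t$.

By Markov's inequality, the error leaves the ball of radius $n^{-91}$ with probability at most $n^{182}\sum_t\operatorname{tr}S_t=o(1)$. Also $\operatorname{tr}S_T\le2\rho^2n^{24}\varepsilon=o(\varepsilon)$. Since $1-\zeta\le\|Z_T\|_F^2$ by (2), the claim follows. ∎

The next two proofs use the law of one GROUSE step. Let $\Pi=I-\bar U\bar U^T$ and $v_\perp=(I-UU^T)v$. Given $U$ and $v$, split $A$ into its independent restrictions to $R(U)$, to the line through $v_\perp$, and to the remaining orthogonal complement. This gives
$$w=U^Tv+\|v_\perp\|\xi,\qquad r=\chi v_\perp+\|v_\perp\|\sqrt{\chi/n}\;g.\tag{18}$$
Here $\xi=(AU)^+Av_\perp/\|v_\perp\|$, the variable $n\chi$ has law $\chi^2_q$, and $g$ is standard Gaussian on that complement. The variables $\chi$, $g$ and $(AU,\xi)$ are independent. Consequently
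$$\mathbb E[r\mid v,AU,\xi]=\frac qnv_\perp,\qquad\mathbb E[\|r\|^2\mid v,AU,\xi]=\frac{q(N+q+1)}{n^2}\|v_\perp\|^2.\tag{19}$$

*Proof of Theorem 2, part 2.* GROUSE is invariant under scaling of $v$, so take $\|v\|=1$. Let $e=\|\Pi U\|_F^2=\sum_k\sin^2\phi_k$, so that $\mathbb E\|v_\perp\|^2=e/d$. The update replaces the direction $p$ by $p+r$, and $r\perp R(U)$. The new error $e'$ therefore satisfies
$$e'-e=\frac{\|\Pi(p+r)\|^2}{\|p+r\|^2}-\frac{\|\Pi p\|^2}{\|p\|^2}\le\frac{2\langle\Pi p,r\rangle+\|r\|^2}{\|p\|^2}.$$

As in Lemma 1, the event $\mathcal G=\{\|\xi\|\le n^6\}$ has probability $1-O(n^{-4})$ given $v$. Suppose that $\mathcal G$ holds and $e\le n^{-180}$. Then $\|p\|=1+o(1)$. Moreover $\Pi p=-\Pi v_\perp+\|v_\perp\|\Pi U\xi$, so
$$\langle\Pi p,v_\perp\rangle\le-(1-e-\sqrt e\,\|\xi\|)\|v_\perp\|^2=-(1-o(1))\|v_\perp\|^2.$$
By (19) and $m=o(n)$,
$$\mathbb E[e'\mathbf 1_{\mathcal G}\mid U]\le\Big(1-(1-o(1))\frac q{nd}\Big)e.$$

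Rounding adds at most $\varepsilon^2$. Restrict to the event that $\mathcal G$ and $e\le n^{-180}$ held at all earlier steps. The restricted expectation of the error after $t\le n^3$ steps is at most
$$\rho^2\exp\big(-(1-o(1))qt/(nd)\big)+n^3\varepsilon^2.$$
Markov's inequality and a union bound show that the restriction fails with probability $o(1)$. They also give $1-\zeta\le e\le\varepsilon$ with probability $1-o(1)$ at a time $(1+o(1))ndL/q=(1+o(1))T_\star$. ∎

*Proof of Theorem 3.* Put $\ell=\log n$. We run $O(\ell)$ rounds, each averaging over $b=\lceil\ell^{C_0-1}nd/q\rceil$ fresh observations. The notation $\tilde O$ hides powers of $\ell$ that do not depend on $C_0$. The norms of the summands below are bounded by products of norms of conditionally Gaussian vectors, so their maxima over a round cost only such powers. For large $C_0$, each deviation bound holds with probability $1-O(\ell^{-2})$ per round, by (5) and Markov's inequality.

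**Phase 1.** Keep an orthonormal $U\in\mathbb R^{n\times2d}$, initially uniform. Split the rows of $(A,x)$ into two groups of sizes $m_1,m_2\ge m/3$, and put
$$\hat v^{(i)}=\frac n{m_i}A^{(i)T}x^{(i)}=v+z^{(i)}.$$
Given $v$, the $z^{(i)}$ are independent and centered, with covariance $(\|v\|^2I+vv^T)/m_i$. Average $\hat v^{(1)}\hat v^{(2)T}U$ over the round. The result is $Y=\hat\Sigma U+E$, where $\hat\Sigma$ is the average of $vv^T$. Since $b\ge\ell^{C_0-1}d$, we have $\bar U^T\hat\Sigma\bar U\succeq I/2$.

Let $F$ have $l\ge d$ orthonormal columns. The summands $F^T(z^{(1)}\hat v^{(2)T}+vz^{(2)T})U$ of $F^TE$ are centered. They have $\mathsf v=O(ld/m)$ and maximal norm $\tilde O(d\sqrt{l/m})$ in $L^2$. Taking $F=I$ and $F=\bar U$ gives
$$\|E\|\le\ell^{-3}\sqrt{q/m},\qquad\|\bar U^TE\|\le\ell^{-3}\sqrt{d/n}.$$

Let $\mu=\sigma_d(\bar U^TU)$. Initially $\mu\ge\ell^{-1}\sqrt{d/n}$ with probability $1-o(1)$, by the standard bounds on Gaussian singular values. Let $O$ hold the top $d$ right singular vectors of $\bar U^TU$. Then $\sigma_d(\bar U^TYO)\ge\mu/4$ and $\|\Pi YO\|\le\ell^{-3}$. So $R(Y)$ contains a $d$-dimensional subspace with $\tan\phi_d\le4/(\mu\ell^3)$.

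Replacing $U$ by an orthonormalization of $Y$ thus raises $\mu$ to at least $\min(3\mu,2/3)$. After $O(\ell)$ rounds, $\mu\ge1/2$. In one more round $\sigma_d(Y)\ge1/5$, so the top $d$ left singular vectors of $Y$ satisfy
$$\sin\phi_d\le5\|E\|\le\ell^{-2}\sqrt{q/m}.$$

**Phase 2.** Now $U\in\mathbb R^{n\times d}$ and $\sigma=\sin\phi_d\le\ell^{-2}\sqrt{q/m}$. Let $\mathcal E$ be the event $\|(AU)^+\|_F^2\le\ell^2nd/q$. This squared norm is a sum of $d$ variables with law $n/\chi^2_{q+1}$. Truncating each at $n^3$ and applying Markov's inequality gives $\mathbb P(\mathcal E)=1-O(1/\ell)$. By rotation invariance, $\mathbb E[\xi\xi^T\mathbf 1_{\mathcal E}]\preceq(\ell^2/q)I$.

Let $Y$ be the average of $\frac nq\mathbf 1_{\mathcal E}\,rw^T$ over a round. By (18),
$$\mathbb EY=\mathbb P(\mathcal E)(I-UU^T)\bar U\bar U^TU.$$
For $v=\bar Us$ we have $\|v_\perp\|\le\sigma\|s\|$. Given $v$, the vectors $r$ and $w\mathbf 1_{\mathcal E}$ are independent, with
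$$\mathbb E[ww^T\mathbf 1_{\mathcal E}]\preceq U^Tvv^TU+\frac{\|s\|^2}mI,\qquad\mathbb E[rr^T]\preceq\frac{3q^2}{n^2}v_\perp v_\perp^T+\frac{q\sigma^2\|s\|^2}{n^2}I.$$
So the summands have $\mathsf v=O(\sigma^2nd/q)$ and maximal norm $\tilde O(\sigma d\sqrt{n/q})$ in $L^2$. Therefore $\|Y-\mathbb EY\|\le\sigma/\ell$.

The matrix $\Pi(U+\mathbb EY)=\Pi U(I-\mathbb P(\mathcal E)U^T\bar U\bar U^TU)$ has norm $o(\sigma)$. Also $\sigma_d(U+Y)\ge1$, because $U^TY=0$. Replacing $R(U)$ by $R(U+Y)$ thus divides $\sigma$ by at least four. After $O(\ell)$ rounds $\sigma\le n^{-101}$, which gives a warm start.

Only a basis and a running sum are stored. Rounding their entries to multiples of $n^{-200}$ is absorbed by the slack in these bounds, so $O(nd\log n)$ bits suffice. ∎

*Proof of Theorem 4.* We use Gauss–Newton steps in the reduced model, starting from $\hat X=0$. Suppose $Z=X-\hat X$ has $\|Z\|_F\le\rho$. Put $\tilde B=B(I+\hat X\Gamma)^{-1}$ and $\tilde a=(I+\Gamma\hat X)^{-1}a$. Except with exponentially small probability, $\|B\|\le3\sqrt n$. Then (10) gives
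$$\|y-Bg_c(\hat X)-\tilde BZ\tilde a\|\le n^8\|Z\|_F^2.$$
In one round, store $\tilde B_t$, $\tilde a_t$ and $y_t-B_tg_t(\hat X)$ to precision $\varepsilon^{10}$, for $b=\lceil C(nd/q)\log n\rceil$ observations. This takes $O(n^2dL\log n)$ bits.

The operators $(a_ta_t^T)\otimes(B_t^TB_t)\,\mathbf 1\{\|B_t\|\le3\sqrt n\}$ have norm at most $9nd$ and mean at least $\frac q2I$. By the matrix Chernoff inequality [21], their sum is at least $\frac{bq}4I$, except with probability $D\exp(-bq/(144nd))\le n^{-2}$. Replacing $(B_t,a_t)$ by the stored values leaves it at least $\frac{bq}8I$.

Solve the stored equations for $Z$ by least squares, and add the solution to $\hat X$. The new error is at most $n^9\|Z\|_F^2+\varepsilon^2$. Since $n^9\rho=n^{-91}$, the error falls below $\varepsilon$ after $O(\log L)$ rounds. Then $1-\zeta\le\varepsilon$ by (2). ∎
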